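# A Short Proof of Worst-Case Bounds for Projection-Based Constrained Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the per-update guarantee of Projection-Based Constrained Policy Optimization (PCPO), which bounds the reward that one update can lose and the cost that it can add. The published derivation relies on approximations that presume a small step. We give a short, self-contained proof with no approximations, in which one identity handles both feasible and infeasible policies. The published statement is false as printed, and we correct it in two ways. First, the small-step assumption must be a hypothesis: it suffices that every action retains a fraction $1-\gamma$ of its probability, where $\gamma$ is the discount factor. Second, the reward bound for an infeasible policy needs an extra term. Under this hypothesis the other three published inequalities hold with their exact constants, and as the step shrinks they improve by a factor tending to $\sqrt{1-\gamma}$. Two examples show that neither correction can be omitted.

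## 1 Introduction

An agent that learns under safety or fairness constraints should behave acceptably throughout training, so it matters how much damage a single update can do. PCPO (Yang et al., 2020) updates a policy by taking a trust region step for the reward and then projecting onto a surrogate constraint set. The main result of that paper, its Theorems 3.1 and 3.2, bounds the reward loss and the constraint violation when the projection uses Kullback-Leibler (KL) divergence.

The original argument estimates the divergence of the new policy from the old one and then invokes the performance bound of Achiam et al. (2017). To obtain the estimate it treats KL divergence as symmetric. For an infeasible policy it also introduces a second projection, replaces a divergence by its quadratic expansion, and discards a cross term.

We take a more direct route. Pairing the optimality condition of the projection with the change in policy gives one exact identity. This identity controls both the surrogate reward and the divergence of the *old* policy from the *new* one. Divergence in that direction adds up along trajectories of the old policy, so Pinsker's inequality finishes the proof. The argument takes about a page (Section S.1).

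We do not prove the statement exactly as printed, because it is false (Section 6). We prove three of its four inequalities under an explicit form of the small-step assumption made in the original proof. The fourth fails even for arbitrarily small steps, and we prove it with an added term whose coefficient is optimal.

## 2 Preliminaries

Consider a constrained Markov decision process (CMDP) with reward $R$, cost $C$, cost threshold $h$, initial distribution $\mu$ and discount factor $\gamma\in(0,1)$. The state and action sets are finite; Section S.3 removes this restriction. For $X\in\{R,C\}$, let $J^X(\pi)\doteq\mathbb E_\pi[\sum_{t\ge0}\gamma^tX(s_t,a_t)]$, and let $d^\pi(s)\doteq(1-\gamma)\sum_{t\ge0}\gamma^tP(s_t=s\mid\pi)$.

We write $p,q,r$ for the current, intermediate and new policies, which Yang et al. call $\pi^k,\pi^{k+\frac12},\pi^{k+1}$. Let $A_X\doteq Q_X^p-V_X^p$ be the advantage function of $p$. It has mean zero under $p(\cdot|s)$ in every state. Define

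$$
\langle\pi,f\rangle\doteq\mathbb E_{s\sim d^p}\sum_a\pi(a|s)f(s,a),\qquad
D(\pi\|\pi')\doteq\Big\langle\pi,\log\frac{\pi}{\pi'}\Big\rangle .
$$

The pairing is bilinear. For any two policies, $\langle\pi-\pi',f\rangle=0$ whenever $f$ depends only on the state.

The only fact we need from reinforcement learning is the telescoping identity of Kakade & Langford (2002):

$$
J^X(r)-J^X(p)=\frac1{1-\gamma}\,\mathbb E_{s\sim d^r,\,a\sim r}[A_X(s,a)].\tag{1}
$$

We also use Pinsker's inequality, $\|P-Q\|_1\le\sqrt{2D_{\rm KL}(P\|Q)}$, and the Karush-Kuhn-Tucker (KKT) conditions for convex programs.

## 3 PCPO and Its Guarantee

Let $\delta>0$ be the step size. Put $b\doteq J^C(p)-h$, $b^+\doteq\max(b,0)$ and $c\doteq(1-\gamma)b$. Both steps below range over all stationary policies.

**Reward Improvement Step.** The intermediate policy is

$$
q\in\arg\max_\pi\ \langle\pi,A_R\rangle\quad\text{s.t.}\quad D(\pi\|p)\le\delta.\tag{2}
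$$

**Projection Step.** The new policy is

$$
r\in\arg\min_\pi\ D(\pi\|q)\quad\text{s.t.}\quad\langle\pi,A_C\rangle+c\le0.\tag{3}
$$

The update is defined when this minimum is finite. The order of the arguments of $D$ is the one used in the original proof. The constraint says that $J^C(p)+\frac1{1-\gamma}\langle\pi,A_C\rangle\le h$. The factor $\frac1{1-\gamma}$ is missing from the projection step displayed by Yang et al. (2020), but it appears in their proof and in Yang et al. (2021).

### 3.1 Performance Bounds under KL Divergence Projection

Define

$$
\epsilon_X\doteq\max_s\big|\mathbb E_{a\sim r}[A_X(s,a)]\big|,\qquad
\sigma^2\doteq\langle p,A_C^2\rangle,\qquad
\alpha\doteq\frac1{2\sigma^2},
$$

$$
B_X\doteq\frac{\sqrt{2(\delta+(b^+)^2\alpha)}\;\gamma\,\epsilon_X}{(1-\gamma)^2}.
$$

If $b>0$, then $\sigma>0$ because the update is defined. If $b\le0$, we read $(b^+)^2\alpha$ as $0$. The published claim, for either sign of $b$, is

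$$
J^R(r)-J^R(p)\ge-B_R,\qquad J^C(r)\le h+B_C.\tag{4}
$$

In place of $\alpha$, Yang et al. use $\alpha_{\rm KL}=1/(2\mathbf a^T\mathbf H^{-1}\mathbf a)$. Here $\mathbf a=\langle p,A_C\psi\rangle$ is the cost gradient, $\mathbf H=\langle p,\psi\psi^T\rangle$ is the Fisher matrix, and $\psi=\nabla_\theta\log\pi_\theta$ is evaluated at $p$. By Cauchy-Schwarz,

$$
\mathbf a^T\mathbf H^{-1}\mathbf a=\langle p,A_C\,\psi^T\mathbf H^{-1}\mathbf a\rangle\le\sigma\sqrt{\mathbf a^T\mathbf H^{-1}\mathbf a}.
$$

Hence $\alpha\le\alpha_{\rm KL}$, and a bound with $\alpha$ implies the same bound with $\alpha_{\rm KL}$ for every parameterization.

Inequalities such as $q\ge mp$ are meant pointwise, on the pairs with $d^p(s)p(a|s)>0$. We begin with a current policy that satisfies the constraint.

**Theorem 3.1 (Update from a Constraint-satisfying Policy).** *Suppose that $b\le0$ and $q\ge mp$ for some $m\in(0,1]$. Then*

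$$
J^R(r)-J^R(p)\ge-\sqrt{\tfrac{1-\gamma}m}\,B_R,\qquad
J^C(r)\le h+\sqrt{\tfrac{1-\gamma}m}\,B_C.
$$

*In particular, both bounds in (4) hold if $q\ge(1-\gamma)p$.*

*Proof.* This is proved in Section S.1. ∎

A policy that violates the constraint may have to give up reward to recover. Let $\beta\ge0$ and $\lambda\ge0$ be Lagrange multipliers of the constraints in (2) and (3), respectively.

**Theorem 3.2 (Update from a Constraint-violating Policy).** *Suppose that $b>0$ and $q,r\ge mp$ for some $m\in(0,1]$. Then*

$$
J^R(r)-J^R(p)\ge-\sqrt{\tfrac{1-\gamma}m}\,B_R-\beta\lambda b,\qquad
J^C(r)\le h+\sqrt{\tfrac{1-\gamma}m}\,B_C.
$$

*In particular, if $q,r\ge(1-\gamma)p$, then the cost bound in (4) holds, and the reward bound holds with $B_R+\beta\lambda b$ in place of $B_R$.*

*Proof.* The same argument, in Section S.1, covers this case. ∎

The product $\beta\lambda$ acts as the price in reward of removing one unit of cost.

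## 4 Exact PCPO Updates

At states visited by $p$, finiteness of the divergences confines $q$ and $r$ to the actions used by $p$. We therefore work on the pairs with $d^p(s)p(a|s)>0$.

Under the hypotheses of either theorem, $q$ and $r$ are positive on these pairs. Only the case of $r$ with $b\le0$ needs comment. There $p$ is feasible, and if $r$ had a zero, the objective in (3) would have derivative $-\infty$ in the direction $p-r$.

Both problems are convex. The policy $p$ is strictly feasible in (2), and the constraints of (3) are affine. The KKT conditions thus give $\beta,\lambda\ge0$ and functions $u,v$ of the state such that

$$
A_R=\beta\log\frac qp+u(s),\qquad
\lambda A_C=\log\frac qr+v(s),\qquad
\lambda\big(\langle r,A_C\rangle+c\big)=0.\tag{5}
$$

**Small Steps.** The original proof assumes that $\delta$ and $b^+$ are small. That assumption implies ours.

**Proposition 4.1 (Small Steps Meet the Hypotheses).** *Fix $p$, a number $m<1$, and all data of the finite CMDP except $h$. If $\delta$ and $b^+$ are small enough, then $q\ge mp$, and also $r\ge mp$ when $b>0$.*

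*Proof.* This is proved in Section S.2. ∎

Consequently the factor multiplying $B_X$ can be taken arbitrarily close to $\sqrt{1-\gamma}$ for small steps.

## 5 Related Work

**Bounds for Constrained Updates.** The form of (4) comes from constrained policy optimization (Achiam et al., 2017), where the new policy lies in the trust region by construction. Agnihotri et al. (2024) carry the sublevel-set and Bregman projection argument over to average-reward problems. Long Yang et al. (2022) point out that the Taylor approximations in such methods lack an error analysis, and propose a different two-step algorithm. We know of no earlier approximation-free proof of (4) for PCPO, and of no earlier counterexample.

**Tools from Information Theory.** The ingredients of our proof are known. Exponential forms such as (5) are standard, and Zhang et al. (2020) use them for constrained policy updates. Identity (6) below is the three-point identity behind the Pythagorean theorem of Csiszár (1975). Lemma S.2 is a small refinement of a known idea. Moulin & Neu (2023, Lemma A.1) bound the KL divergence between discounted occupancy measures by $\frac1{1-\gamma}$ times the average divergence between the policies. Li et al. (2025) combine the chain rule with Pinsker's inequality to obtain surrogate errors of order $T^{3/2}$ over a horizon $T$.

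**Comparison to Yang et al. (2020).** The original proof has a separate lemma for each sign of $b$. For $b>0$ it applies a three-point identity to an auxiliary projection and neglects the cross term. We apply that identity to $p,q,r$ themselves, where the cross term equals $\lambda c$ exactly. This removes the auxiliary projection and merges the two lemmas. It also gives the lower bound on $\langle r,A_R\rangle$, a term that the original proof drops without justification. Finally, the short Lemma S.2 replaces the cited theorem of Achiam et al. It gains a factor $\sqrt{1-\gamma}$, which pays for the asymmetry of KL divergence.

## 6 Counterexamples

Both examples work for every $\gamma\in(0,1)$.

**A Hypothesis on the Step Is Needed.** Fix $\delta<(1-\gamma)^2/8$ and put $\rho=1-e^{-\delta}$. Take states $\{0,1\}$, a uniform $\mu$, and actions $(0,1,*)$. Actions $0$ and $1$ lead to states $0$ and $1$ respectively, and $*$ leads to a uniformly random state. In both states let

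$$
p(\cdot|s)=\big(\tfrac{1-\rho}2,\tfrac{1-\rho}2,\rho\big),\qquad R(s,\cdot)=(1,1,0).
$$

Let

$$
C(0,\cdot)=\big(0,2,-\tfrac{1-\rho}\rho\big),\qquad C(1,\cdot)=(-1,1,0),\qquad h=0.
$$

Then $d^p$ is uniform and $A_R=R-(1-\rho)$. The cost has mean zero under $p$ in each state, so $A_C=C$ and $b=0$.

The surrogate reward is maximal exactly for the policies that avoid $*$. Put $q(\cdot|s)=(\frac12,\frac12,0)$. Every policy that avoids $*$ has $D(\pi\|p)=\delta+D(\pi\|q)$, so this $q$ is the unique solution of (2).

The projection must also avoid $*$, and its constraint becomes $\pi(1|0)+\pi(1|1)\le\frac12$. Strict convexity and symmetry give $r(\cdot|s)=(\frac34,\frac14,0)$. The expected cost of $r$ is $\frac12$ in state $0$ and $-\frac12$ in state $1$, so $\epsilon_C=\frac12$. Under $r$, state $0$ has probability $\frac34$ at every time $t\ge1$. Therefore

$$
J^C(r)-h=\frac{\gamma}{4(1-\gamma)}>\frac{\sqrt{2\delta}\,\gamma}{2(1-\gamma)^2}=B_C.
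$$

Thus (4) fails for a feasible policy, by a ratio that is unbounded as $\delta\to0$. Since $b=0$, the example does not depend on the factor $\frac1{1-\gamma}$ in the constraint.

**The Term $\beta\lambda b$ Is Needed.** Take one state, actions $a=\pm1$, a uniform $p$, and $R(a)=C(a)=a$. Let $h=-b$ with $0<b<1$, and let $\delta<\log2$. Then $A_R=A_C=a$, and $\alpha=\alpha_{\rm KL}=\frac12$ for the parameterization $\pi_\theta\propto e^{\theta a}$.

The policy $q$ has full support and positive mean, so its projection $r$ has mean $-c$. Hence $\epsilon_R=c$ and

$$
J^R(r)-J^R(p)=-b,\qquad B_R=\frac{\gamma\sqrt{2\delta+b^2}}{1-\gamma}\,b.
$$

The reward bound in (4) fails whenever $\gamma\sqrt{2\delta+b^2}<1-\gamma$, and so for all small $\delta$ and $b$. Omitting $\frac1{1-\gamma}$ from the constraint divides both displayed quantities by $1-\gamma$, so the bound still fails.

By (5), $r\propto e^{(1/\beta-\lambda)a}$, which gives $\beta\lambda=1+\beta\operatorname{artanh}c$. Let $b\to0$ and then $\delta\to0$. The lower bound of Theorem 3.2 becomes $-(1+o(1))b$, while the true value is $-b$. Hence the coefficient of $\beta\lambda b$ cannot be reduced.

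## 7 Conclusion

The worst-case analysis of PCPO reduces to one identity for the projection and one application of Pinsker's inequality. This recovers three of the four published inequalities under an explicit small-step condition, and supplies the term missing from the fourth. Like the original theorems, our results concern the exact updates (2) and (3). We make no claim about the linearized update used with neural networks, whose curvature and sampling errors need a separate analysis.

## S Supplementary Materials

### S.1 Proof of Theorems 3.1 and 3.2: Both Performance Bounds

The first lemma analyzes the projection. The second turns a divergence into a bound on returns.

**Lemma S.1.** *Under the hypotheses of either theorem,*

$$
\langle r,A_R\rangle\ge-\beta\lambda c,\qquad D(p\|r)\le\frac{\delta+(b^+)^2\alpha}m.
$$

*Proof.* Pair the middle equation of (5) with $p-r$. Since $\langle p,A_C\rangle=0$ and $\lambda\langle r,A_C\rangle=-\lambda c$,

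$$
\lambda c=\Big\langle p-r,\log\frac qr\Big\rangle=D(p\|r)+D(r\|q)-D(p\|q).\tag{6}
$$

The first equation of (5) now gives the reward claim, because $(r-p)\log(r/p)\ge0$ pointwise:

$$
\langle r,A_R\rangle=\beta\Big\langle r-p,\log\frac qp\Big\rangle
=\beta\Big\langle r-p,\log\frac rp\Big\rangle-\beta\lambda c\ge-\beta\lambda c.
$$

For the divergence, write $D(\pi\|\pi')=\mathbb E_{s\sim d^p}\sum_a\phi(\pi(a|s),\pi'(a|s))$, where $\phi(x,y)=x\log\frac xy-x+y$. For $x,y>0$,

$$
m\,\phi(x,y)\le\phi(y,x)\ \text{ if }y\ge mx,\qquad
\phi(x,y)\ge\tfrac12\min(x,y)\log^2\tfrac yx.\tag{7}
$$

The first inequality holds because $y\mapsto\phi(y,x)-m\phi(x,y)$ has value and slope zero at $y=x$, and has second derivative $(y-mx)/y^2$. The second is Taylor's theorem for $\exp$ between $\log x$ and $\log y$.

The first inequality gives $D(p\|q)\le D(q\|p)/m\le\delta/m$. So by (6),

$$
D(p\|r)\le\frac\delta m+\lambda c-D(r\|q).
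$$

If $b\le0$, then $\lambda c\le0$ and we are done. If $b>0$, the second inequality in (7) and the middle equation of (5) give

$$
D(r\|q)\ge\frac m2\big\langle p,(\lambda A_C-v)^2\big\rangle\ge\frac m2\lambda^2\sigma^2,
$$

since $A_C$ has mean zero under $p$ in each state. Finally,

$$
\lambda c-\frac m2\lambda^2\sigma^2\le\frac{c^2}{2m\sigma^2}\le\frac{b^2\alpha}m.\qquad∎
$$

**Lemma S.2.** *For any policies $p,r$ and $X\in\{R,C\}$,*

$$
\Big|J^X(r)-J^X(p)-\frac{\langle r,A_X\rangle}{1-\gamma}\Big|
\le\frac{\gamma\,\epsilon_X\sqrt{2D(p\|r)}}{(1-\gamma)^{3/2}}.
$$

*Proof.* By (1), the left side is at most $\epsilon_X\|d^r-d^p\|_1/(1-\gamma)$. Let $N\ge1$ be an independent random time with $P(N>t)=\gamma^t$. Then $d^\pi=(1-\gamma)\mu+\gamma\,\mathrm{Law}_\pi(s_N)$ for every policy $\pi$.

Let $P_\pi$ be the law of the stopped trajectory $(s_0,a_0,\dots,s_N)$. The log-likelihood ratio of $P_p$ to $P_r$ is $\sum_{t<N}\log\frac{p(a_t|s_t)}{r(a_t|s_t)}$, so

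$$
D_{\rm KL}(P_p\|P_r)=\sum_{t\ge0}\gamma^t\,\mathbb E_p\log\frac{p(a_t|s_t)}{r(a_t|s_t)}=\frac{D(p\|r)}{1-\gamma}.
$$

By Pinsker's inequality, $\|d^r-d^p\|_1\le\gamma\|P_r-P_p\|_1\le\gamma\sqrt{2D(p\|r)/(1-\gamma)}$. ∎

*Proof of Theorems 3.1 and 3.2.* By Lemma S.1, the right side in Lemma S.2 is at most $\sqrt{(1-\gamma)/m}\,B_X$. For the reward, Lemma S.1 gives $\langle r,A_R\rangle/(1-\gamma)\ge-\beta\lambda b^+$. For the cost, the constraint in (3) gives $J^C(p)+\langle r,A_C\rangle/(1-\gamma)\le h$. ∎

**Remark.** In Theorem 3.1, the factor $1/m$ can be replaced by $1+\log(1/m)$. Indeed, for $y=xe^{-\ell}$ with $\ell\ge0$,

$$
(1+\ell)\phi(y,x)-\phi(x,y)=2x\big[1-e^{-\ell}(1+\ell+\ell^2/2)\big]\ge0,
$$

and for $y\ge x$ we can use (7) with $m=1$. Hence $D(p\|q)\le(1+\log\frac1m)\delta$. For a feasible policy, (4) therefore holds as soon as $q\ge e^{-\gamma/(1-\gamma)}p$. At $\gamma=0.995$ this asks only that $q\ge e^{-199}p$.

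### S.2 Proof of Proposition 4.1: Small Steps

There are finitely many pairs with $d^p(s)p(a|s)>0$. Since $D(q\|p)\le\delta$, Pinsker's inequality gives $q/p\to1$ on these pairs as $\delta\to0$.

For small $b>0$, the function $p_c\doteq p\,(1-cA_C/\sigma^2)$ is a policy with $\langle p_c,A_C\rangle=-c$. It is feasible in (3), so $D(r\|q)\le D(p_c\|q)\to0$ as $(\delta,b)\to0$. Hence $r/p\to1$ as well. ∎

### S.3 General State and Action Spaces

Let the spaces be standard Borel, and let $R$ and $C$ be bounded and measurable. Read sums as integrals, maxima as suprema, ratios as densities, and pointwise statements as holding almost everywhere. Suppose that $q$ and $r$ solve (2) and (3) and meet the hypotheses of either theorem. Only the derivation of (5) changes. It uses two standard facts.

- **Multiplier rule** (Luenberger, 1969, Section 8.3). Let $f,g$ be real convex functions on a convex set, with $g<0$ somewhere. If $x$ minimizes $f$ subject to $g\le0$, then for some $\nu\ge0$ it minimizes $f+\nu g$, and $\nu g(x)=0$.
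- **Gibbs principle.** For bounded $F$, the unique minimizer of $D(\pi\|\pi_0)-\langle\pi,F\rangle$ is $\pi_F\propto\pi_0e^F$, normalized in each state. This holds because the objective equals $D(\pi\|\pi_F)$ plus a constant.

**Reward step.** Apply the multiplier rule to (2) on the set $\{\pi:D(\pi\|p)<\infty\}$. If $\beta>0$, then $q\propto pe^{A_R/\beta}$. If $\beta=0$, then $q$ maximizes $\langle\pi,A_R\rangle$ on this set. Comparing with the policy $q+tpA_R$ for small $t>0$ then shows that $A_R=0$. Either way, the first equation of (5) holds.

**Projection step.** If $\sigma=0$, then $b\le0$ and $r=q$, and we take $\lambda=0$. Otherwise, for small $t>0$, the policy $p-tpA_C$ (if $b\le0$) or $r-tpA_C$ (if $b>0$) is strictly feasible and has finite divergence from $q$. The two facts give $r\propto qe^{-\lambda A_C}$ and the rest of (5).

Now $\log(q/r)$ is bounded, $\log(q/p)$ is bounded when $\beta>0$, and $D(p\|q)\le\log(1/m)$. When $\beta=0$ the reward claim of Lemma S.1 is trivial. Every term needed in Section S.1 is therefore finite, and that proof applies unchanged.

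**Small steps.** Proposition 4.1 also extends, provided that $\langle p,A_R^2\rangle>0$. Write $\pi_{\eta,\lambda}\propto pe^{\eta A_R-\lambda A_C}$. The map $\eta\mapsto D(\pi_{\eta,0}\|p)$ is continuous, zero at $0$ and positive for $\eta>0$. For small $\delta$ it therefore equals $\delta$ at some $\eta$ that tends to $0$ with $\delta$. The Gibbs principle gives $q=\pi_{\eta,0}$.

For $b>0$, fix any $\lambda_0>0$. Then $\langle\pi_{0,\lambda_0},A_C\rangle<0$, because the derivative of this pairing in $\lambda$ is minus an average variance and $\sigma>0$. So $\pi_{\eta,\lambda_0}$ is feasible for small $\delta$ and $b$. By the Gibbs principle, $r=\pi_{\eta,\lambda}$ for the least feasible $\lambda\in[0,\lambda_0]$. Since the advantages are bounded, $q/p$ and $r/p$ tend to $1$ uniformly.
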